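# COMBINATORICS OF NEGATIVE BRANCH LENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A negative branch length is commonly taken as a sign that a tree topology is wrong. We ask for which branch length formulae the converse holds: given the exact distances of a binary tree, every other binary topology receives a negative branch. Within the class of formulae of Pardi and Gascuel, we give a sufficient condition in terms of the random walks that define them. For least squares in which an outgroup has a fraction $\theta$ of the total weight and the other taxa share the rest equally, the property holds for every number of taxa if and only if $\theta\ge 1/2$. For fixed $\theta>1/2$ and exact distances, nearest neighbor interchanges at the most negative branch lead from any topology to the correct one in polynomially many steps, whatever the branch lengths. We also give a family of formulae that has the property without an outgroup. Finally, for rational parameters, failure is all or nothing: if one wrong tree gives positive lengths to all the internal branches of a topology, then every positive vector of internal lengths is the exact fit of some wrong tree.

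## Introduction

Distance methods in phylogenetics fit branch lengths to each candidate topology, and then compare the fitted trees by a criterion such as least squares or minimum evolution. The fitted lengths can be negative. Since the earliest work on the subject, such values have been held against the topology that produces them [3, 4]. The interior-branch test also draws on the idea that a wrong topology should have an internal branch of negative expected length [5].

Pardi and Gascuel [1] introduced a class of branch length formulae defined by random walks on the tree. It contains ordinary least squares (OLS), the balanced formulae [10] and the weighted least squares formulae of Mihaescu and Pachter [2]. They proved that minimum evolution is consistent throughout this class, even when negative lengths are penalized arbitrarily heavily. In their proof, however, the penalty does no work: the correct tree already wins on total length. This suggests a question about their class. *For which formulae can the total length be ignored, so that the signs alone identify the tree?*

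The closest positive result that we know concerns single quartets. A binary tree is determined by $n-3$ quartets that share a taxon and distinguish its internal branches [6]. The formulae of [1] average over many quartets, so errors can cancel, and this argument does not apply. For balanced minimum evolution on metric data, local optima have no negative branches [7], which does not say that such trees are correct. Local search under that criterion is consistent when subtree pruning and regrafting is allowed [8].

Our results are as follows.

1. We give a condition on the parameters, involving one *dominant* taxon, under which exact distances assign a negative branch to every wrong topology. We also give a second family of formulae with this property, which needs no such taxon.
2. For least squares with one reweighted taxon, we find the exact threshold: the property holds for all $n$ precisely when this taxon has at least half of the weight.
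3. For rational parameters, we prove that either no positive vector of internal branch lengths can be fitted from a wrong tree, or every one can.
4. Strictly above the threshold, we bound the size of the negative branch. This yields a search by nearest neighbor interchanges (NNIs) that, on exact distances, reaches the correct tree from any start in polynomial time.

## Preliminaries: Branch length formulae and their signs

We follow the notation of [1]. There are $n\ge4$ taxa, and topologies are binary unless stated otherwise. Each branch splits the taxa into two *clades* $A$ and $A^c$, and is the *root branch* of both. Its endpoint on the side of $A$ is the *root node* of $A$. We write $\delta$ for the input distances and $d^{T^*}$ for the path lengths in a tree $T^*$.

A random walk on a topology $T$ that enters a node by branch $e$ leaves it by $f$ or $g$, with positive probabilities $\gamma_{ef}+\gamma_{eg}=1$. Let $p_{i|A}$ be the probability that a walk entering $A$ by its root branch ends at taxon $i$. For disjoint clades, put $\delta_{AB}=\sum_{i\in A,j\in B}p_{i|A}p_{j|B}\delta_{ij}$. The *$(\gamma,\lambda)$-formula* for an internal branch $e$ separating $A=A_1\cup A_2$ from $B=B_1\cup B_2$ is

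$$2\hat\ell_e=\lambda_{A_1B_1}(\delta_{A_1B_1}+\delta_{A_2B_2})+(1-\lambda_{A_1B_1})(\delta_{A_1B_2}+\delta_{A_2B_1})-\delta_{A_1A_2}-\delta_{B_1B_2},\tag{1}$$

where $0<\lambda_{A_1B_1}<1$. We call $A_1,A_2,B_1,B_2$ the *corners* of $e$. For the external branch joining taxon $i$ to clades $A$ and $B$, the formula is $2\hat\ell_e=\delta_{iA}+\delta_{iB}-\delta_{AB}$.

Thus an internal length is an average of quartet values $\frac12(\delta_{ik}+\delta_{jl}-\delta_{ij}-\delta_{kl})$, where $e$ separates $i,j$ from $k,l$. For a split $S$, let $d^S_{ij}$ be 1 if $S$ separates $i$ from $j$, and 0 otherwise. Three facts follow.

**F1.** If $S$ is a split of $T$, then $\hat\ell_e(d^S)$ is 1 on the branch of $S$ and 0 elsewhere.

**F2.** Internal lengths do not change when $\delta_{ij}$ is replaced by $\delta_{ij}+f_i+f_j$.

**F3.** If the split of $e$ occurs in $T^*$, then $\hat\ell_e(d^{T^*})$ is at least its length in $T^*$.

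We also use two properties from [1]. By Theorem 2 of that paper, together they characterize the formulae of Mihaescu and Pachter.

**P1.** At every internal node, $\gamma_{ef}\gamma_{fg}\gamma_{ge}=\gamma_{eg}\gamma_{gf}\gamma_{fe}$.

**P2.** For every internal branch $e$, $\lambda_{A_1B_1}=\alpha+\beta-2\alpha\beta$, where $\alpha$ and $\beta$ are the probabilities of passing from $e$ into $A_1$ and into $B_1$.

An important example is least squares with weights $\pi_i\pi_j$, where $\pi_i>0$ and $\sum_i\pi_i=1$ [9]. These *taxon-weighted formulae* satisfy P1 and P2, and have $p_{i|A}=\pi_i/\pi_A$, where $\pi_A=\sum_{i\in A}\pi_i$. The *$\theta$-formulae* are those in which one taxon $o$ has weight $\theta\in(0,1)$ and the others have equal weights. OLS is the case $\theta=1/n$. We call $o$ the outgroup, although it may be any taxon.

**Definition.** Formulae for $T$ are *certifying* if the following holds. For every binary tree $T^*$ with positive branch lengths and a topology other than $T$, some internal branch of $T$ has $\hat\ell_e(d^{T^*})<0$.

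Suppose that every topology is given certifying formulae and that $\delta$ converges in probability to $d^{T^*}$. By F3 and continuity, with probability tending to 1 the correct topology is the only one without a negative branch. Any method that rejects negative branches is then consistent, whatever score it uses.

## Formulae that certify the tree

Write $p(j|i)$ for the probability that a walk started at taxon $i$ ends at taxon $j$. We say that a taxon $o$ is *dominant* if

$$p(j|i)\le p(o|i)\,p(j|o)\qquad\text{for all distinct } i,j\ne o.$$

In words, going from $i$ to $j$ in one walk is no more likely than going there in two walks with a stop at $o$.

**Theorem 1.** *Let $T$ be a binary topology.*

*(i) Any $(\gamma,\lambda)$-formulae for $T$ that satisfy P2 and have a dominant taxon are certifying.*

*(ii) If $n\ge6$, then for every $\gamma$ there is a $\lambda$ for which the formulae are not certifying. Hence P2 cannot be omitted from (i).*

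The proof is in SI Appendix 1. Property P1 is not required, and different topologies may use different dominant taxa.

Dominance is not the only way to obtain a certificate. Root $T$ on any branch. Let a descending walk choose each child with probability $1/2$, and let an ascending walk continue upward with probability $\kappa$. Set every $\lambda$ to $1/2$. These *$\kappa$-damped formulae* satisfy P1 and P2, and $\kappa=1/2$ gives the balanced formulae.

**Theorem 2.** *For every $n$ there is a $\kappa_n>0$ such that, for $0<\kappa<\kappa_n$, the $\kappa$-damped formulae are certifying for every binary topology on $n$ taxa and every choice of root.*

This is also proved in SI Appendix 1. On a complete binary tree rooted at its central branch, these formulae treat all taxa alike.

## The threshold, and what happens below it

For taxon-weighted formulae, $p(j|i)=\pi_j/(1-\pi_i)$. Taxon $o$ is therefore dominant exactly when $\pi_o\ge1/2$. This gives part (i) of the next theorem. Part (ii), proved in SI Appendix 2, shows that no smaller constant works.

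**Theorem 3.** *(i) If some taxon has weight at least $1/2$, the taxon-weighted formulae are certifying for every binary topology.*

*(ii) For every $\theta_0<1/2$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $0<\theta\le\theta_0$, there is a binary tree $T^*$ with positive branch lengths such that the $\theta$-formulae, applied to $d^{T^*}$, assign only positive lengths to at least $n^{cn}$ wrong topologies.*

Thus an outgroup carrying 49% of the weight can leave superexponentially many candidates, whereas one carrying 50% leaves only the correct tree.

When signs fail, one might hope to recognize the correct topology from the values of its internal lengths, for instance because none is small compared with the others. This is impossible. Say that a vector $y$ of positive internal lengths for $T$ is *mimicked* if $y=(\hat\ell_e(d^{T'}))_e$ for some tree $T'$ that has a split absent from $T$. Here $T'$ has positive branch lengths but need not be binary.

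**Theorem 4.** *Adopt $(\gamma,\lambda)$-formulae with rational parameters for a binary topology $T$. Then either no positive vector is mimicked, or every positive vector is.*

For rational $\theta$, the second alternative holds for each wrong topology in Theorem 3(ii). The statement is suggested by the constancy of the degree of a map between tropical fans [12]. Our proof, in SI Appendix 3, uses valuations in order to cover non-generic vectors as well.

## Robustness and computational efficiency

A negative branch also indicates a rearrangement. Consider the following procedure.

**Repair.** While some internal branch is negative, take a most negative one. With its corners named as in (1), perform the NNI that groups $A_1$ with $B_1$ if $\delta_{A_1B_1}+\delta_{A_2B_2}\le\delta_{A_1B_2}+\delta_{A_2B_1}$, and with $B_2$ otherwise. Refit the branch lengths.

Each iteration takes $O(n^2)$ time [1, Theorem 4].

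**Theorem 5.** *Adopt the $\theta$-formulae for a fixed $\theta\in(1/2,1)$, and let $T^*$ be a binary tree with positive branch lengths.*

*(i) If $T$ lacks a split that has length $\mu$ in $T^*$, then some internal branch of $T$ has $\hat\ell_e(d^{T^*})\le-(2\theta-1)\mu/n^3$.*

*(ii) Repair terminates for every $\delta$ and every starting topology. Its output contains every split of $T^*$ longer than $2n^3\|\delta-d^{T^*}\|_\infty/(2\theta-1)$.*

*(iii) If $\delta=d^{T^*}$, Repair reaches the topology of $T^*$ in $O(n^8\log n)$ iterations, independently of the branch lengths.*

The proof is in SI Appendix 4. It uses a weighted form of the quartet cost of Cilibrasi and Vitányi [13]. Related NNI procedures have been studied for rooted clustering. Arslan and Koditschek [14] prove termination for several linkages, and convergence to the single-linkage tree when that linkage is used. Jowhari [15] bounds the objective value of local optima. Here the unrooted tree itself is recovered from least squares averages, with no molecular clock.

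## Discussion

The freedom in the formulae of Pardi and Gascuel does not affect the consistency of minimum evolution, but it determines what a fit with positive lengths means. For some formulae, such a fit of exact tree distances proves that the topology is correct. For others, no values of the internal lengths can prove it.

Theorems 1 and 2 give sufficient conditions, and we have no characterization of all certifying formulae. The number $\kappa_n$ comes from a compactness argument. The trees in Theorem 3(ii) are large, and the exponents in Theorem 5 are not optimized. Finally, giving half of the weight to one taxon may increase the variance of the estimates. We have not measured this cost, but the reweighted formulae can be used simply as a quadratic-time check on a tree obtained by other means.

## SI Appendix 1

This appendix introduces two tools (A1.1), and then proves Theorem 1 (A1.2, A1.3) and Theorem 2 (A1.4).

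**A1.1 Quantities attached to nodes.** Let $X,Y,Z$ be the clades around an internal node $u$. For any symmetric matrix $\delta$, put

$$r_X=\tfrac12(\delta_{XY}+\delta_{XZ}-\delta_{YZ}),$$

so that $r_X+r_Y=\delta_{XY}$. For a clade $A=A_1\cup A_2$, put $\bar r_A=\alpha r_{A_1}+(1-\alpha)r_{A_2}$, where $\alpha$ is the probability that a walk entering $A$ enters $A_1$. Then

$$\delta_{AA^c}=\bar r_A+r_{A^c}.\tag{2}$$

For taxon-weighted formulae, also put

$$N(u)=\pi_Xr_X+\pi_Yr_Y+\pi_Zr_Z=(\tfrac12-\pi_Z)\delta_{XY}+(\tfrac12-\pi_Y)\delta_{XZ}+(\tfrac12-\pi_X)\delta_{YZ}.\tag{3}$$

**Lemma 1.** *Assume P2, and let the internal branch $e$ separate $A$ from $B$. Then $r_A=\bar r_A+\hat\ell_e$. For taxon-weighted formulae, if $v$ and $u$ are the root nodes of $A$ and $B$, then*

$$N(v)-N(u)=(1-2\pi_A)\hat\ell_e.$$

*Proof.* Expand $r_A+r_B-\delta_{AB}$ in the distances between corners. The coefficient of $\delta_{A_1B_1}$ is $\frac12(\alpha+\beta-2\alpha\beta)$, and similarly for the other three pairs across $e$. The coefficients of $\delta_{A_1A_2}$ and $\delta_{B_1B_2}$ are $-\frac12$. By P2, this expression equals $\hat\ell_e$, and (2) gives the first claim. The second follows from $N(u)=\pi_Ar_A+\pi_B\bar r_B$ and $N(v)=\pi_A\bar r_A+\pi_Br_B$. ∎

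The second tool is the Farris transform [11]. For $d=d^{T^*}$ and a point $z$ of $T^*$, put

$$s^z_{ij}=d(z,i)+d(z,j)-d_{ij}.$$

This is twice the distance from $z$ to the path between $i$ and $j$, so it is nonnegative. By F2, $\hat\ell_e(s^z)=-\hat\ell_e(d)$ for internal $e$.

**A1.2 Proof of Theorem 1(i).** Suppose that $T^*$ has a different topology from $T$ and that $\hat\ell_e(d)\ge0$ for all internal $e$. Root both trees at $o$. Descending from $o$, we find a common clade $A_0$ whose two subclades in $T$ differ from its two subclades in $T^*$. Let $z$ be its root node in $T^*$, and compute all the quantities $r$ from the matrix $s=s^z$.

For a clade $A$ of $T$ not containing $o$, let $\rho_A$ be $p_{o|A^c}$ times the probability that a walk from $o$ enters $A$. Suppose $A=P\cup Q$. Let $\alpha$ be the probability of descending from $A$ into $P$, and $\beta$ the probability that a walk leaving $P$ continues into $A^c$. Then $\rho_P=\alpha\beta\rho_A<1$.

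Apply dominance to $i\in P$ and $j\in Q$. Cancelling $p_{j|Q}$ and the probability of reaching the root node of $A$ from $i$ gives

$$1-\beta\le\beta(1-\alpha)\rho_A.\tag{4}$$

For $|A|\ge2$, define

$$\Psi(A)=r_{A^c}+\rho_A\bar r_A=(1-\rho_A)r_{A^c}+\rho_As_{AA^c},\tag{5}$$

where the second equality is (2). We claim that $\Psi(A)\le0$ and $r_{A^c}\le0$ for every clade $A\subseteq A_0$ of $T$ with $|A|\ge2$.

The claim holds for $A_0$, because $s$ vanishes between $A_0$ and its complement and is nonnegative elsewhere. Suppose it holds for $A=P\cup Q$, where $|P|\ge2$. Then $r_Q=s_{QA^c}-r_{A^c}\ge0$. Let $\ell\ge0$ be the length fitted from $d$ to the root branch of $P$. Lemma 1, applied to $s$ on both sides of this branch, gives

$$r_{P^c}=\beta r_{A^c}+(1-\beta)r_Q-\ell,\qquad \bar r_P=r_P+\ell.$$

Using (4), we obtain

$$\begin{aligned}\Psi(P)&=\beta r_{A^c}+(1-\beta)r_Q+\alpha\beta\rho_Ar_P-(1-\rho_P)\ell\\&\le\beta\left[r_{A^c}+\rho_A\big((1-\alpha)r_Q+\alpha r_P\big)\right]=\beta\Psi(A)\le0.\end{aligned}$$

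Since $\rho_P<1$ and $s\ge0$, (5) gives $r_{P^c}\le0$. This proves the claim.

Now color the taxa of $A_0$ according to its two subclades in $T^*$. As in the consistency proof of [1], consider a minimal clade $A=P\cup Q\subseteq A_0$ of $T$ that has both colors. Its subclades have one color each, and these colors differ, so $s_{PQ}=0$.

We have $A\ne A_0$, since otherwise the two trees would divide $A_0$ in the same way. Hence some $j\in A_0\setminus A$ has the same color as some $i\in A$, and $s_{ij}>0$. All walk probabilities are positive, so

$$r_{A^c}=\tfrac12(s_{PA^c}+s_{QA^c})>0.$$

This contradicts the claim. ∎

**A1.3 Proof of Theorem 1(ii).** Choose three internal branches of $T$ that form a star or a path. Number the six clades around them so that their splits are as in the table. Form $T^*$ by replacing these three splits as shown, and give it any positive lengths.

| Case | Splits of $T$ | Splits of $T^*$ | Quartets in both trees |
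|---|---|---|---|
| star | 12, 34, 56 | 23, 45, 61 | $12\vert45$, $34\vert61$, $56\vert23$ |
| path | 12, 123, 45 | 34, 234, 61 | $12\vert34$, $23\vert56$, $45\vert61$ |

All these splits are intervals of the circular order $1,\dots,6$. For each of the three branches, name the corners $A_1,A_2,B_1,B_2$ in circular order, and temporarily set $\lambda_{A_1B_1}=1$.

For taxa $a_1,a_2,b_1,b_2$ from these corners, $T^*$ never displays $a_1b_1|a_2b_2$. By the four-point condition, each quartet value in (1) is nonnegative, and it is positive when $T^*$ displays $a_1a_2|b_1b_2$. The last column gives such a quartet for each branch. The three fitted lengths are therefore positive, and they remain so for $\lambda_{A_1B_1}$ slightly below 1. All other lengths are positive by F3. ∎

**A1.4 Proof of Theorem 2.** We first treat the limit $\kappa=0$, where F1–F3 hold by continuity.

**Lemma 2.** *Let $d$ be the distances of a tree $T^*$ with nonnegative lengths. If the formulae with $\kappa=0$ assign no negative length to $T$, then $d$ is realized on $T$ with nonnegative lengths.*

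*Proof.* We prove the conclusion for the restriction to each rooted clade $R$ of $T$, including the full taxon set, by induction on $|R|$. Write $R=P\cup Q$, $P=A\cup B$ and $Q=C\cup D$. We regard a single taxon as having two subclades equal to itself.

By induction, the subtree of $T^*$ spanned by $P$ realizes the restriction of $T$ to $P$. Let $z_A$ and $z_B$ be the root nodes of $A$ and $B$ in this realization, and let $I$ be the path between them. Every path from $A$ to $B$ contains $I$. Define $z_C$, $z_D$ and $J$ similarly for $Q$.

If $X=X_1\cup X_2$ has sibling $Y$, and $W=(X\cup Y)^c$, the root branch of $X$ has fitted length

$$\tfrac12(d_{XY}+d_{XW}-d_{YW}-d_{X_1X_2}).\tag{6}$$

Adding (6) for $X=P$ and $X=Q$ gives $2d_{PQ}\ge d_{AB}+d_{CD}$. When $R$ is the full taxon set, the same inequality comes from the branch on which $T$ is rooted.

If $I$ and $J$ share a point $z$, this inequality reads $2s^z_{PQ}\le s^z_{AB}+s^z_{CD}=0$. Every path from $P$ to $Q$ then passes through $z$, which proves the conclusion for $R$.

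Otherwise, let the *bridge* be the shortest path from $I$ to $J$, with ends $z\in I$ and $z'\in J$. Write $s=s^z$ and $s'=s^{z'}$. Say that a taxon of $P$ *enters* the bridge if its path to $z$ overlaps the bridge in positive length. Define this for $Q$ using $z'$. If no taxon enters, every path from $P$ to $Q$ contains the bridge, and again we are done.

By symmetry, suppose that a taxon of $B$ enters. Then $z=z_B$, and no taxon of $A$ enters. Since $\kappa=0$, a walk leaving $P$ always enters $Q$. Thus (6) for $X=B$ gives

$$s_{AQ}\ge s_{BQ}.$$

If no taxon of $Q$ enters, the left side is zero and the right side is positive, a contradiction. So we may suppose that a taxon of $C$ enters. Then none of $D$ does, and the same argument gives $s'_{DP}\ge s'_{CP}$. Add the two inequalities, using $s_{AD}=s'_{AD}=0$ and dropping nonnegative terms:

$$s_{AC}+s'_{BD}\ge s_{BD}+s'_{AC}.$$

But $s_{AC}\le s'_{AC}$, because $z$ lies between $z'$ and every taxon of $A$. Likewise $s'_{BD}\le s_{BD}$, and this inequality is strict because a taxon of $B$ enters. This is a contradiction. ∎

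Now fix a binary topology $T^*\ne T$. Let $M(\kappa)$ be the matrix with entries $\hat\ell_e(d^S)$, where $e$ ranges over the branches of $T$ absent from $T^*$, and $S$ over the splits of $T^*$ absent from $T$.

No nonzero $x\ge0$ satisfies $M(0)x\ge0$. Otherwise, by F3 and Lemma 2, the distances $\sum_Sx_Sd^S$ would be realized on $T$, although they have a split of positive length absent from $T$. By compactness of the simplex $\{x\ge0:\sum_Sx_S=1\}$, the same is true of $M(\kappa)$ for small $\kappa$. By F1, common splits do not affect these rows. There are finitely many choices of $T$, its root and $T^*$, so Theorem 2 follows. ∎

## SI Appendix 2

This appendix proves Theorem 3(ii). We construct the trees (A2.1), evaluate the fit (A2.2), and then make the correct tree binary (A2.3).

**A2.1 The construction.** Fix $\tau\in(\theta_0,1/2)$ and put

$$\sigma=\frac{1-2\tau}{2(1-\tau)}.$$

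Choose an integer $k$ such that $H=2/k<\sigma$, and put $x_j=j^2/k^2$ for $0\le j\le k$. Let $m$ be a large integer, fixed before $n$.

A *unit* consists of disjoint blocks of taxa $Q_0,\dots,Q_k,G$, none containing $o$, with $|Q_j|=m^j$ and $|G|=\sum_jm^j$. Its rooted topology has clades $R_j=Q_0\cup\dots\cup Q_j$, and its root joins $R_k$ to $G$.

Take the largest number $M$ of units whose total weight is at most $1-2\tau$. Divide the remaining taxa into two blocks $O\ni o$ and $O'$, each of weight $\tau+O(1/n)$. This is possible because $\theta\le\theta_0<\tau$. We have $M=\Theta(n)$, uniformly in $\theta$.

Fix a rooted binary topology within each block. Attach the units, in any order, along a path from $O$ to $O'$, which we call the backbone. This gives $M!$ topologies $T$.

To define the distances, take the segment $[0,1]$. Give $O$ and every $G$ position 0, every $Q_j$ position $x_j$, and $O'$ position 1. For each unit, move $G\cup Q_0$ to the end of a separate branch of length $\Lambda$ attached at 0. Call the resulting tree $T_0$. By F2, we may calculate internal lengths from

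$$\delta_{ij}=|\mathrm{pos}(i)-\mathrm{pos}(j)|-2\Lambda\cdot\mathbf 1[i,j\text{ lie in the same }G\cup Q_0].$$

The mean position $\bar x_j$ of $R_j$ tends to $x_j$ as $m\to\infty$. For large $m$, we can therefore choose $\Lambda>0$, independent of $n$, such that

$$\delta_{R_kG}=\bar x_k-2\Lambda/|R_k|=H.$$

**A2.2 The fitted lengths.** We write $\approx$ for equality up to an error $\varepsilon(m)+O_m(1/n)$, where $\varepsilon(m)\to0$. These errors are uniform in $\theta$, the node and the order of the units.

As $m$ grows, the distribution of positions in a unit tends to equal masses at 0 and 1. Up to $O_m(1/n)$, so does the weighted distribution over all taxa. Every point of $[0,1]$ has mean distance $1/2$ from this limiting distribution.

Consider a node joining $P=R_{j-1}$ to $Q=Q_j$, or $P=R_k$ to $Q=G$. Its third clade $B$ has weight $1-O_m(1/n)$, so $\delta_{PB}\approx\delta_{QB}\approx1/2$. By (3),

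$$N\approx\tfrac12(1-\delta_{PQ}).$$

Here $\delta_{R_kG}=H$ and $\delta_{R_{j-1}Q_j}\approx h_j$, where $h_j=(2j-1)/k^2$.

Next consider a backbone node, with unit $U$ and other clades $L\supseteq O$ and $L'\supseteq O'$. Every average distance between a unit and a disjoint union of units and end blocks is $\approx1/2$, whereas $\delta_{OO'}=1$. Hence

$$\delta_{LL'}\approx\frac12+\frac{\tau^2}{2\pi_L\pi_{L'}}.\tag{7}$$

Since $\pi_L+\pi_{L'}\approx1$, (3) gives $N\approx\delta_{LL'}/2$. Up to the same errors, $\pi_L\pi_{L'}\ge\tau(1-\tau)$, and so $N\le(1-\sigma)/2$.

We have $\sigma>H>h_k>\dots>h_1$. For $m$ and then $n$ large enough, $N$ therefore increases strictly as we descend from the backbone through the root nodes of $U,R_k,\dots,R_1$. These clades have weight below $1/2$, so Lemma 1 shows that their root branches are positive.

Finally, consider the backbone branch between consecutive units $U$ and $U'$, with corners $L,U$ on one side and $U',L'$ on the other. The two units have the same distribution of positions, so $\delta_{LU}=\delta_{LU'}$ and $\delta_{L'U}=\delta_{L'U'}$. Formula (1) reduces exactly to

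$$2\hat\ell_e=\lambda_{LL'}\,(\delta_{LL'}+\delta_{UU'}-\delta_{LU}-\delta_{U'L'}).$$

As in (7), the bracket is $\approx\tau^2/(2\pi_L\pi_{L'})\ge2\tau^2$. This branch is positive too.

**A2.3 Making the correct tree binary.** The remaining branches of $T$ are the root branches of blocks and the branches inside blocks. Their splits are compatible with $T_0$. Refine $T_0$ to a binary tree $T^*$ containing them, and give all new branches, including external ones, small positive lengths.

The finitely many strict inequalities of A2.2 persist, and the remaining branches are positive by F3. Every $T$ is wrong, because its clade $Q_0\cup Q_1$ conflicts with the clade $G\cup Q_0$ of $T^*$. Since $M!\ge n^{cn}$ for some $c>0$ and all large $n$, the proof is complete. ∎

## SI Appendix 3

This appendix proves Theorem 4. We represent trees by valuations, following the link between trees and tropical geometry [12, 18] (A3.1). We then transfer a wrong tree from one vector of lengths to any other (A3.2).

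**A3.1 Trees and valuations.** We use the following standard facts about the complex moduli space $X=\overline M_{0,n}$ of stable marked rational curves [16].

- $X$ is a smooth irreducible projective variety of dimension $n-3$.
- Its boundary has simple normal crossings, with one component $D_S$ for each nontrivial split $S$. A set of components meets exactly when the splits are pairwise compatible.
- The components for a binary topology $T$ meet in a single point $[T]$. Their local equations $t_e$ are coordinates there.
- The cross-ratio $(z_i-z_j)(z_k-z_l)/\big((z_i-z_k)(z_j-z_l)\big)$ has divisor $\sum_S\frac12(d^S_{ik}+d^S_{jl}-d^S_{ij}-d^S_{kl})D_S$.

Each internal formula is a rational combination of quartet values. For a common denominator $q$, there are therefore products $F_e$ of cross-ratios with

$$\operatorname{div}F_e=q\sum_S\hat\ell_e(d^S)D_S.$$

Let $K$ be the function field of $X$. A real valuation $v$ of $K$, trivial on $\mathbb C$, has a center on $X$. Let $x_S(v)\ge0$ be the value of a local equation of $D_S$ at this center. The splits with $x_S(v)>0$ are compatible. They define a tree $t(v)$ with these internal lengths and, say, unit external lengths. We have

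$$v(F_e)=q\,\hat\ell_e(d^{t(v)}).\tag{8}$$

Moreover, $v$ is centered at $[T]$ exactly when $t(v)$ has all the splits of $T$. Every binary tree $T^*$ with positive internal lengths arises, up to external lengths, from a monomial valuation at $[T^*]$.

**A3.2 Proof of Theorem 4.** Suppose that some positive vector is mimicked. By resolving the mimicking tree with short branches, we obtain a binary $T^*\ne T$ whose fit on $T$ has positive internal lengths. Let $v^*$ be a corresponding valuation. It is positive on every $F_e$ and is not centered at $[T]$.

By F1, near $[T]$ each $F_e$ is a unit times $t_e^q$. The map $F=(F_e)$ to $\mathbb C^{n-3}$ is thus regular at $[T]$, and $[T]$ is isolated in the fiber over the origin. It follows that the $F_e$ are algebraically independent and that $K$ is finite over $\mathbb C(F)$.

Let $R$ be the integral closure of $\mathbb C[F]$ in $K$. Since $X$ is normal, a neighborhood of $[T]$ maps birationally to the normal variety $\operatorname{Spec}R$. Let $\mathfrak m$ be the image of $[T]$. By Zariski's main theorem, a birational morphism to a normal variety is a local isomorphism at any point isolated in its fiber. Hence $R_{\mathfrak m}=\mathcal O_{X,[T]}$.

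A valuation positive on every $F_e$ has a center in $R$ that lies over the origin. By the last equality, this center is $\mathfrak m$ exactly when the valuation is centered at $[T]$. So the center $\mathfrak m^*$ of $v^*$ lies over the origin and differs from $\mathfrak m$.

Now take any positive vector $y$. Let $w$ be the monomial valuation of $\mathbb C(F)$ with $w(F_e)=qy_e$. Extend it to a Galois closure $L$ of $K/\mathbb C(F)$. In the integral closure of $\mathbb C[F]$ in $L$, the Galois group acts transitively on the primes over the origin. Some conjugate of our extension is therefore centered over $\mathfrak m^*$. Let $v$ be its restriction to $K$.

By (8), the internal lengths fitted from $t(v)$ are exactly $y$. If every split of $t(v)$ belonged to $T$, then F1 would give each internal split $e$ of $T$ the length $y_e>0$ in $t(v)$. Then $v$ would be centered at $[T]$, contradicting $\mathfrak m^*\ne\mathfrak m$. Thus $y$ is mimicked. ∎

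## SI Appendix 4

This appendix proves the bound in Theorem 5(i) (A4.1) and then analyzes Repair (A4.2).

**A4.1 The size of the negative branch.** Let $\eta\ge0$ be the least number such that $\hat\ell_e(d^{T^*})\ge-\eta$ for all internal $e$. Root both trees at $o$. For a rooted clade $A$ of $T$, let $z_A$ be its last common ancestor in $T^*$.

For distinct $i,j\ne o$, put $\varepsilon_{ij}=s^{z_A}_{ij}$, where $A$ is the smallest rooted clade of $T$ containing both. Put $\varepsilon_{io}=0$. For any rooted clade $A$,

$$s^{z_A}_{ij}\le\varepsilon_{ij}\qquad(i\in A,\ j\notin A).\tag{9}$$

Indeed, the left side is zero unless $j$ descends from $z_A$. In that case, moving $z_A$ up to an ancestor can only increase it.

Let $A=A_1\cup A_2$ have root node $u$ and complement $B$. Denote the weights of these clades by $a,a_1,a_2,b$, so that $a<1/2<b$. Compute $N$ from $s^{z_A}$.

Color $A$ by the two subtrees below $z_A$, and let $v$ be the root node of a minimal two-colored subclade of $A$. The matrix $s^{z_A}$ vanishes between the two children of $v$, so (3) gives $N(v)\ge0$. Applying Lemma 1 along the path from $u$ to $v$ gives $N(u)\ge-n\eta$. By (3) and (9),

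$$(1-2a)\varepsilon_{A_1A_2}\le2n\eta+(1-2a_2)\varepsilon_{A_1B}+(1-2a_1)\varepsilon_{A_2B}.$$

Put $E(X,Y)=\pi_X\pi_Y\varepsilon_{XY}$ and $C(X)=E(X,X^c)$. Multiply the inequality by $a_1a_2$, and use $b>1/2>a_1$:

$$(1-2a)E(A_1,A_2)\le2n\eta a_1a_2+2a_2E(A_1,B)+(1-2a_1)E(A_2,B).$$

Adding $(1-2a)E(A_1,B)$ to both sides gives

$$(1-2a)C(A_1)\le2n\eta a_1a_2+(1-2a_1)C(A),$$

or equivalently

$$\frac{C(A_1)}{1-2a_1}\le\frac{C(A)}{1-2a}+n\eta a_1\left(\frac1{1-2a}-\frac1{1-2a_1}\right).$$

The clade of all taxa other than $o$ has weight $1-\theta$ and $C=0$. Bound the factor $a_1$ by $1-\theta$, and sum along the path from this clade to a taxon $i$. The sum telescopes, giving

$$C(\{i\})\le n\eta(1-\theta)\left(\frac1{2\theta-1}-1\right)=\frac{2n\eta(1-\theta)^2}{2\theta-1}.$$

Since $C(\{i\})\ge\pi_i\pi_j\varepsilon_{ij}$, we obtain $\varepsilon_{ij}\le2n^3\eta/(2\theta-1)$.

Finally, let $S\not\ni o$ be a clade of $T^*$ that is absent from $T$ and whose root branch has length $\mu$. Let $A$ be the smallest rooted clade of $T$ containing $S$. Choose $i,j\in S$ in different subclades of $A$. Since $A\ne S$, the point $z_A$ lies at or above the upper end of the root branch of $S$. Thus $\varepsilon_{ij}\ge2\mu$, and part (i) follows. ∎

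**A4.2 Convergence of Repair.** Sum over the quartets displayed by $T$, one for each set of four taxa:

$$\Phi(T)=\sum_{ij|kl}\pi_i\pi_j\pi_k\pi_l(\delta_{ij}+\delta_{kl}).$$

An NNI around $e$ changes only the quartets with one taxon in each corner. By (1), an iteration of Repair therefore decreases $\Phi$ by at least

$$2\pi_{A_1}\pi_{A_2}\pi_{B_1}\pi_{B_2}|\hat\ell_e|>0.\tag{10}$$

Hence Repair terminates. Also by (1), $|\hat\ell_e(\delta)-\hat\ell_e(d^{T^*})|\le2\|\delta-d^{T^*}\|_\infty$. Applying part (i) to the output proves part (ii).

Now let $\delta=d^{T^*}$ and $w=(1-\theta)/(n-1)$. For a wrong topology $T$, let $\mu(T)$ be the largest length of a split of $T^*$ absent from $T$, and put $\Gamma(T)=\Phi(T)-\Phi(T^*)$.

A quartet on which the trees differ contributes to $\Gamma$ its weight times twice the length of its internal path in $T^*$. All splits on this path are absent from $T$. Conversely, each absent split conflicts with a split of $T$, and so lies on such a path. The quartet weights are at least $w^4$ and sum to at most $1/24$. Therefore

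$$2w^4\mu(T)\le\Gamma(T)\le n\mu(T).\tag{11}$$

One corner in (10) contains $o$. By part (i), each iteration decreases $\Gamma$ by at least $2\theta w^3(2\theta-1)\mu(T)/n^3$. By (11), this is a fraction $\Omega(n^{-7})$ of $\Gamma(T)$.

We finish with a fixing argument of the kind used for minimum-cost flows [17]. Start from a topology whose longest missing split has length $\mu$. After $O(n^7\log n)$ iterations, $\Gamma$ is below $2w^4\mu$, and it stays there. By (11), that split is present in every later topology. There are only $n-3$ internal splits to recover, which proves part (iii). ∎
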